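# THE COMPLEXITY OF BEST-REPLY ALGORITHMS FOR SMOOTH MINIMAX PROBLEMS WITH A STRONGLY CONVEX JOINT PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax problems in which both sides pay a common penalty, and algorithms that observe only best replies: the exact minimizer in $x$ for fixed $u$ and the exact maximizer in $u$ for fixed $x$. The payoff is convex-concave with $K$-Lipschitz gradient, and the penalty is 1-strongly convex with $\kappa$-Lipschitz gradient, where $1\le K\le\kappa$.

An explicit averaging of best replies halves an error bound every $\lceil(6\kappa)^{12K}\rceil$ replies, in any dimension.

Conversely, there are absolute constants $c,C>0$ such that, for $K\ge24$ and $\kappa\ge K^C$, every such algorithm, even a randomized one, needs $\kappa^{cK}$ replies to reach constant accuracy on some problem with at most $\kappa$ variables on each side. In particular, smooth strongly monotone two-person games can require a number of best replies exponential in a power of the condition number.

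## INTRODUCTION

A natural way to compute a saddle point is to minimize and maximize in turn. Each step is an ordinary convex program, and neither side has to disclose more than its decision.

Sasai [1] proposed this procedure as the inner loop of an interior penalty method. He proved that the penalized saddle points have a subsequence converging to a solution, but did not analyze the inner loop. That loop can fail. For $f=xu$ with constraints $1-x^2\ge0$, $1-u^2\ge0$ and penalty parameter $r<1/2$, one sweep has derivative $-1/(4r^2)<-1$ at the saddle point. We therefore ask what any algorithm can achieve with the same two subproblems.

Two cases are classical. If the two sides are penalized separately, as in [1], the game is zero-sum and the duality gap decreases under damped replies [2]. If there is only a joint penalty and no payoff, the procedure is alternating minimization, which converges linearly for smooth strongly convex functions [3].

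A constraint involving both $x$ and $u$ leads to a payoff and a joint penalty together. The result is a monotone game in the sense of Rosen [4]. When such a game is strongly monotone with condition number $\kappa$, it can be solved with $O(\kappa\log(1/\varepsilon))$ gradients [5].

Less is known when only replies are available. Relaxation schemes converge under further hypotheses on the second derivatives or on the Nikaido–Isoda function [6], [7], [8]. The learning scheme of [9] finds an equilibrium provided that its parameters converge. Query bounds for bimatrix games are given in [10]. The slow examples of [11], [12] concern fictitious play alone, and the exponential lower bounds of [13], [14] concern problems without convexity. We know of no earlier dimension-free rate for all smooth strongly monotone games in this model, and of no superpolynomial lower bound for them.

We prove both. For $K\ge24$ and $\kappa\ge K^C$, the number of replies needed for constant accuracy is $\kappa^{\Theta(K)}$. Thus the polynomial bounds of the two classical cases have no common extension, whatever step sizes, memory or randomization are used.

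Several tools are borrowed. The algorithm uses the weights of a fractional difference [15], and its analysis is a multiplier argument in the manner of Zames and Falb [16]. The lower bound uses the dyadic factorization of the triangular matrix (cf. [17]), which also resembles the tree constructions for swap regret [18]. It hides random vectors as in [19], and it uses the Davidon–Fletcher–Powell formula [20].

## STATEMENT OF PROBLEM

Let $x$ and $u$ range over finite dimensional Euclidean spaces, and write $z=(x,u)$. The data are as follows.

- $h_1(x)$ and $h_2(u)$ are proper, lower semicontinuous convex functions. They contain the separate constraints, or barriers and penalties for them. We put $h(z)=h_1(x)+h_2(u)$ and $Z=\{z:h(z)<\infty\}$.
- $f(x,u)$ is the payoff and $g(x,u)$ is the joint penalty. Both are $C^1$ on an open set containing the closure of $Z$.

The penalty parameter is fixed and is absorbed in $g$ and $h$.

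**Penalized Problem (A)** "Find $\hat z=(\hat x,\hat u)\in Z$ such that $\hat x$ minimizes $P_1(\cdot,\hat u)$ and $\hat u$ maximizes $P_2(\hat x,\cdot)$, where

$$P_1=f+g+h_1,\qquad P_2=f-g-h_2.\text{"}$$

If $g=g_1(x)+g_2(u)$, this is a penalized saddle point problem of the kind considered in [1].

The *reply* to $z=(x,u)\in Z$ is

$$B(z)=(x',u'),\qquad x'=\arg\min P_1(\cdot,u),\quad u'=\arg\max P_2(x,\cdot).$$

A *reply algorithm* may know $f,h_1,h_2$ and the constants $K,\kappa$ below, but it learns about $g$ only by asking for $B(z)$ at points $z\in Z$. Its queries and its output are arbitrary measurable functions of the earlier answers and a random seed. It cannot alter the subproblems, for example by adding proximal terms or changing the penalty parameter.

We propose the following reply algorithm, which uses only $K$, $\kappa$ and a starting point. Put

$$\alpha=\frac1{4K},\qquad \eta=\frac1{4\kappa},\qquad n=\lceil(6\kappa)^{12K}\rceil,$$

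$$R_k=\prod_{i=1}^k\Bigl(1-\frac\alpha i\Bigr)\quad(R_0=1),\qquad w_k=\frac\alpha kR_{k-1}\quad(k\ge1).$$

These weights satisfy

$$(1-\zeta)^\alpha=1-\sum_{k\ge1}w_k\zeta^k\quad(|\zeta|\le1),\qquad \sum_{i>k}w_i=R_k\le(k+1)^{-\alpha}.\tag{1}$$

**Procedure (F).** Choose $y^0\in Z$ and set $z^0=B(y^0)$. In stage $j=1,2,\dots$, put $z_t=z^{j-1}$ for all $t\le0$, and compute for $t=1,\dots,n$

$$y_t=\sum_{k\ge1}w_kz_{t-k},\qquad z_t=(1-\eta)y_t+\eta B(y_t).\tag{2}$$

Let $y^j$ be a point $y_t$ for which $|y_t-B(y_t)|$ is least, and set $z^j=B(y^j)$.

Each $y_t$ is a convex combination of $z_0,\dots,z_{t-1}$, so all these points lie in $Z$.

## THEOREMS

Throughout, $1\le K\le\kappa$, and the following conditions hold on $Z$.

(c₁): $f$ is convex-concave and $\nabla f$ is $K$-Lipschitz.

(c₂): $g$ is 1-strongly convex and $\nabla g$ is $\kappa$-Lipschitz.

**Remark.** Put $F=(\nabla_xf,-\nabla_uf)$ and $T=(T_x,T_u)=\nabla g+F$. Then $F$ is monotone and $K$-Lipschitz, and $T$ is 1-strongly monotone and $2\kappa$-Lipschitz. Replies exist, are unique, and are characterized by

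$$-T_x(x',u)\in\partial h_1(x'),\qquad -T_u(x,u')\in\partial h_2(u').\tag{3}$$

Prob. (A) is the inclusion $0\in T(\hat z)+\partial h(\hat z)$. It has exactly one solution, since the forward-backward map with a small step is a contraction.

**THEOREM 1.** Under (c₁) and (c₂), Procedure (F) computes $z^j$ with $1+j\lceil(6\kappa)^{12K}\rceil$ replies, and

$$|z^j-\hat z|\le 2\kappa\,2^{-j}\,|y^0-B(y^0)|.$$

**PROOF.** *Step 1. One reply.* Let $y=(x,u)\in Z$, $B(y)=(x',u')$ and $r=y-B(y)$. By (3) and strong monotonicity,

$$\langle T_x(x,u),x-x'\rangle+h_1(x)-h_1(x')\ge\langle T_x(x,u)-T_x(x',u),x-x'\rangle\ge|x-x'|^2 .$$

Adding the corresponding inequality for $u$ gives

$$\langle T(y),r\rangle+h(y)-h(B(y))\ge|r|^2.\tag{4}$$

The vector $s=-(T_x(x',u),T_u(x,u'))$ belongs to $\partial h(B(y))$. Strong monotonicity and the Lipschitz bound give

$$|B(y)-\hat z|\le|T(B(y))+s|\le2\kappa|r|.\tag{5}$$

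It is therefore enough to show that each stage halves $\rho_j=|y^j-B(y^j)|$.

Fix a stage $j$. For a sequence $(a_t)$, write $Da_t=a_t-\sum_kw_ka_{t-k}$. Put $r_t=y_t-B(y_t)$, so that $Dz_t=-\eta r_t$. By convexity,

$$D[h(z_t)]\le h(z_t)-h(y_t)\le-\eta\,[h(y_t)-h(B(y_t))].$$

Since $|T(z_t)-T(y_t)|\le2\kappa\eta|r_t|$, inequality (4) yields

$$\langle T(z_t),Dz_t\rangle+D[h(z_t)]\le(-\eta+2\kappa\eta^2)|r_t|^2=-\frac{|r_t|^2}{8\kappa}.\tag{6}$$

*Step 2. A positivity inequality.* We claim that

$$\sum_{t=1}^n\langle T(z_t)-T(z_0),Dz_t\rangle\ge\frac14\sum_{t=1}^nR_{n-t}|z_t-z_0|^2.\tag{7}$$

Set $z_t=z_0$ for $t>n$ as well. The left side of (7) is unchanged and may be summed over all integers $t$. The sequences $a_t=z_t-z_0$ and $b_t=F(z_t)-F(z_0)$ have finite support. Define

$$[a,b]=\sum_{t\in\mathbb Z}\sum_{k\ge1}w_k\langle a_t-a_{t-k},\,b_t-b_{t-k}\rangle .$$

Let $\tilde g(z)=g(z)-g(z_0)-\langle\nabla g(z_0),z-z_0\rangle$. By (c₂),

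$$\langle\nabla\tilde g(z_t),z_t-z_{t-k}\rangle\ge\tilde g(z_t)-\tilde g(z_{t-k})+\tfrac12|a_t-a_{t-k}|^2 .$$

Multiply by $w_k$ and sum over $t$ and $k$. The values of $\tilde g$ cancel, so

$$\sum_t\langle\nabla g(z_t)-\nabla g(z_0),Dz_t\rangle\ge\tfrac12[a,a].\tag{8}$$

By (1), $D$ has the Fourier symbol $m(\omega)=(1-e^{i\omega})^\alpha$. Since $\operatorname{Re}(1-e^{i\omega})\ge0$,

$$|\operatorname{Im}m|\le\tan(\pi\alpha/2)\operatorname{Re}m\le\frac1{2K}\operatorname{Re}m .$$

The symmetric part of $D$ has symbol $\operatorname{Re}m$ and bilinear form $\frac12[a,b]$. Applying Parseval's identity and the Cauchy–Schwarz inequality to the skew part, we get

$$\sum_t\langle b_t,Da_t\rangle\ge\tfrac12[a,b]-\frac1{4K}[a,a]^{1/2}[b,b]^{1/2}\ge-\tfrac14[a,a].\tag{9}$$

The last step uses $[a,b]\ge0$ and $[b,b]\le K^2[a,a]$, which hold because $F$ is monotone and $K$-Lipschitz.

By (8) and (9), the left side of (7) is at least $\frac14[a,a]$. Keeping only the terms of $[a,a]$ with $t>n$ proves (7).

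*Step 3. Summation.* Let $\phi_t=\langle T(z_0),z_t\rangle+h(z_t)$ and $\Delta=2\kappa\rho_{j-1}$. Since $z_0=B(y^{j-1})$, (5) gives $\phi_t-\phi_0\ge-\Delta|a_t|$. Also

$$\sum_{t=1}^nD\phi_t=\sum_{t=1}^nR_{n-t}(\phi_t-\phi_0).$$

Sum (6) over $t$, and use (7) and (1):

$$\frac1{8\kappa}\sum_{t=1}^n|r_t|^2\le\sum_{t=1}^nR_{n-t}\Bigl(\Delta|a_t|-\frac{|a_t|^2}4\Bigr)\le\Delta^2\sum_{k=1}^nk^{-\alpha}\le\frac43\Delta^2n^{1-\alpha}.$$

As $n^\alpha\ge216\kappa^3$, it follows that $\rho_j^2\le\frac{128}3\kappa^3n^{-\alpha}\rho_{j-1}^2\le\frac14\rho_{j-1}^2$. ∎

**Remark.** For a separable penalty $g=g_1(x)+g_2(u)$, the standard duality gap argument (cf. [2]) does much better. Put $\varphi=f+g_1-g_2$ and

$$G(z,\bar z)=\varphi(x,\bar u)-\varphi(\bar x,u)+h(z)-h(\bar z),\qquad V(z)=\max_{\bar z}G(z,\bar z).$$

The function $G$ is antisymmetric, convex in $z$ and 1-strongly concave in $\bar z$. The maximum is attained at $z'=B(z)$. Hence $2V(z)\ge|z-z'|^2$ and $2V(z)\ge|z-\hat z|^2$. Moreover $G(z',\cdot)-G(z,\cdot)$ is $K|z-z'|$-Lipschitz. For $z_+=(1-\tau)z+\tau z'$ with $0\le\tau\le1$, this gives

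$$G(z_+,\bar z)\le(1-\tau)V(z)-\tfrac12|\bar z-z'|^2+\tau K|z-z'||\bar z-z'|\le(1-\tau+\tau^2K^2)V(z).$$

With $\tau=1/(2K^2)$, the gap is halved every $O(K^2)$ replies. The next theorem shows that no polynomial bound survives when $g$ is not separable.

**THEOREM 2.** There are absolute constants $c,C>0$ with the following property. Let $K\ge24$ and $\kappa\ge K^C$. Then there is an even $N\le\kappa$ for which the following holds. Let $h_1,h_2$ be the indicator functions of the closed unit ball of $\mathbb R^N$, and let

$$f(x,u)=K\langle x,Ju\rangle,\qquad J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}.$$

For every randomized reply algorithm that makes fewer than $\kappa^{cK}$ queries, there is a $g$ satisfying (c₂) for which the output lies within distance $1/3$ of $\hat z$ with probability less than $1/100$.

**PROOF.** We construct a long chain of random points ending near the solution. We then choose $g$ so that a reply discloses at most the next point of the chain.

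Let $P\ge K$ be an integer, to be fixed at the end. In this proof put

$$L=\Bigl\lfloor\frac K{24}\ln P\Bigr\rfloor+2,\quad n=2^L,\quad N=2P^{29},\quad\theta=P^{-6},\quad\delta=P^{-13}.$$

Then $L\le P^2$ and $n/2\ge P^{K/35}$. We call a quantity *moderate* if it is bounded by a power of $P$ with an absolute exponent. Matrices and derivatives are measured in operator norm. The number $n$ need not be moderate.

*Step 1. The chain.* Take the complete binary tree whose leaves are $1,\dots,n$ from left to right. Name each inner node by the first leaf of its right subtree. The names are then $\nu=2,\dots,n$, and the root is $\nu_0=n/2+1$.

For a leaf $t$, let $\mathcal L(t)$ and $\mathcal R(t)$ be the sets of ancestors having $t$ in their left and right subtree, respectively. Then

$$\nu>t\ \text{ for }\nu\in\mathcal L(t),\qquad \nu\le t\ \text{ for }\nu\in\mathcal R(t),\qquad t\in\mathcal R(t)\ \text{ for }t\ge2.\tag{10}$$

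Give a node $\nu$ of depth $j\in\{0,\dots,L-1\}$ the weight $\lambda_\nu=\ell_j>0$, where

$$\ell_0^2=\frac18,\qquad\ell_j^2=\frac3{2K}\Bigl(1-\frac{12}K\Bigr)^{j-1}\quad(j\ge1).$$

Since $1-12/K\ge e^{-24/K}$, we have

$$\frac1P\le\ell_j\le\frac12,\qquad\sum_i\ell_i^2\le\frac14,\qquad\sum_{i\ge j}\ell_i^2\le\frac K{12}\ell_j^2.\tag{11}$$

Choose independent uniform unit vectors $e_\nu,e'_\nu\in\mathbb R^N$, and define

$$p_t=\sum_{\nu\in\mathcal L(t)}\lambda_\nu Je_\nu+\sum_{\nu\in\mathcal R(t)}\lambda_\nu(e_\nu+e'_\nu),$$

$$a_t=4K\sum_{\nu\in\mathcal L(t)}\lambda_\nu e'_\nu,\qquad \gamma_t=-a_t-2KJp_t .$$

By (10), $p_t$ involves $e'_\nu$ only for $\nu\le t$, and $a_t$ involves $e'_\nu$ only for $\nu>t$. The absolute values of the coefficients of $p_t$, $a_t$ and $\gamma_t$ sum to at most $P^2$, $2P^3$ and $4P^3$, respectively.

We use the standard bound for a uniform unit vector $e$:

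$$\Pr(\langle e,y\rangle>\epsilon)\le \exp(-N\epsilon^2/2)\qquad(|y|\le1,\ \epsilon>0).\tag{12}$$

Let $\mathcal E$ be the event that any two distinct members of the system $\{e_\nu,Je_\nu,e'_\nu,Je'_\nu\}_\nu$ have inner product at most $\delta$ in absolute value. Since $\langle e,Je\rangle=0$, (12) gives $\Pr(\mathcal E)\ge1-16n^2\exp(-P^3)\ge1/2$. In Steps 2–4 we assume $\mathcal E$. In particular $|p_t|^2\le\frac12+\delta P^4$, so $|p_t|\le3/4$.

*Step 2. A monotone field.* Let the paths to two leaves $s\ne t$ separate at the node $\nu$. If the system were exactly orthonormal, we would have $\langle\gamma_t,p_t\rangle=0$ and

$$\begin{aligned}&\langle Jp_t,p_s\rangle=\lambda_\nu^2,&&\langle a_t,p_s\rangle=0&&(s<t),\\ &\langle Jp_t,p_s\rangle=-\lambda_\nu^2,&&\langle a_t,p_s\rangle=4K\lambda_\nu^2&&(s>t).\end{aligned}$$

In both cases $\langle\gamma_t,p_s-p_t\rangle=-2K\lambda_\nu^2$. If $\nu$ has depth $j$, (11) would also give

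$$3|p_s-p_t|^2\le12\sum_{i\ge j}\ell_i^2\le K\lambda_\nu^2 .$$

On $\mathcal E$, the errors in these two expressions total at most $(8P^5+12P^4)\delta\le P^{-2}$. Hence the quadratics

$$W_t(y)=\langle\gamma_t,y-p_t\rangle+3|y-p_t|^2$$

satisfy

$$W_s(p_s)=0,\qquad W_t(p_s)\le-P^{-2}\quad(t\ne s).\tag{13}$$

Define

$$W(y)=P^{-5}\log\sum_{t=1}^n\exp\bigl(P^5W_t(y)\bigr),\qquad S(y)=\nabla W(y)+2KJy .$$

The function $W(y)-3|y|^2$ is a scaled log-sum-exp of affine functions with moderate gradients. Thus $\nabla^2W\succeq6I$, and $S$ is 6-strongly monotone on $\mathbb R^N$. The $k$-th derivative of this log-sum-exp is $P^{5(k-1)}$ times the $k$-th cumulant of a probability distribution on those gradients. Hence the derivatives of $W$ of orders one to three are moderate on $|y|\le2$.

The gradient $\nabla W$ is an average of the $\nabla W_t$, any two of which differ by at most $9P^3$. By (13), at $p_s$ each index $t\ne s$ has weight at most $\exp(-P^3)$. Therefore

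$$|S(p_s)+a_s|\le9P^3n\exp(-P^3)\le P^{-3}.\tag{14}$$

Since $a_n=0$, the unique zero $\hat y$ of $S$ satisfies $|\hat y-p_n|\le P^{-3}$. Consequently

$$|\hat y|<1,\qquad\langle e'_{\nu_0},\hat y\rangle\ge\ell_0-\delta P^2-P^{-3}>\tfrac13+\theta.\tag{15}$$

*Step 3. A metric that conceals the field.* Fix a smooth function $\sigma:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\sigma_1=1$ and

$$\sigma_\nu(y)=\sigma\bigl(\langle e'_\nu,y\rangle/\theta\bigr)\quad(\nu\ge2),\qquad\pi_m=\sigma_m\prod_{\nu>m}(1-\sigma_\nu)\quad(1\le m\le n).$$

The $\pi_m$ are nonnegative and sum to one. In the rest of this step $|y|\le2$.

Suppose that $k\ge1$ indices satisfy $\langle e'_\nu,y\rangle\ge\theta$. Summing these vectors gives $k^2\theta^2\le4(k+k^2\delta)$, so $k\le8P^{12}$. All other $\sigma_\nu$ with $\nu\ge2$ vanish near $y$. Hence only a moderate number of the $\pi_m$ are nonzero near $y$, and their first and second derivatives are moderate.

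Let $m<n$, $t=m+1$ and $y\in\operatorname{supp}\pi_m$. Then $\langle e'_\nu,y\rangle\le2\theta$ for all $\nu\ge t$. By (10) and (11),

$$|y-p_t|\ge\langle e'_t,p_t-y\rangle\ge P^{-1}-\delta P^2-2\theta\ge\frac1{2P},$$

$$\langle a_t,y-p_t\rangle\le2P^3(2\theta+\delta P^2)\le5P^{-3}.$$

Write $v_m(y)=y-p_{m+1}$, so that $|v_m|\le3$. Strong monotonicity and (14) give

$$\langle S(y),v_m(y)\rangle\ge6|y-p_t|^2+\langle S(p_t),y-p_t\rangle\ge\tfrac32P^{-2}-8P^{-3}\ge P^{-2}.\tag{16}$$

On $\operatorname{supp}\pi_m$ we may thus define

$$H_m=I-\frac{SS^{\mathsf T}}{|S|^2}+\frac{v_mv_m^{\mathsf T}}{\langle S,v_m\rangle},\qquad\text{so that}\quad H_mS=v_m .$$

By (16), both denominators have moderate reciprocals. Hence $H_m$ and its first two derivatives are moderate.

The matrix $H_m$ is also positive definite with moderate inverse. Indeed, write a unit vector as $q=\beta S+q_\perp$ with $q_\perp\perp S$, and put

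$$\epsilon^2=\langle q,H_mq\rangle=|q_\perp|^2+\frac{\langle v_m,q\rangle^2}{\langle S,v_m\rangle}.$$

From $\beta\langle S,v_m\rangle=\langle v_m,q\rangle-\langle v_m,q_\perp\rangle$ and (16), we get $|\beta|\le(P+3P^2)\epsilon$. Therefore $1\le(4P^2|S|+1)\epsilon$, as required.

Now set

$$H=\pi_nI+\sum_{m<n}\pi_mH_m,\qquad Q=H^{-1}.$$

The matrix $Q(y)$ is symmetric, positive definite and smooth for $|y|<2$. The matrices $Q$ and $Q^{-1}$, and the first two derivatives of $Q$, are moderate. Wherever $\pi_n(y)=0$,

$$Q(y)v(y)=S(y),\qquad\text{where}\quad v(y)=\sum_{m<n}\pi_m(y)(y-p_{m+1}).\tag{17}$$

*Step 4. The penalty.* Let $\chi(\xi)$ be a fixed smooth function of $|\xi|$, equal to $1$ for $|\xi|\le4$ and to $0$ for $|\xi|\ge6$. Let $\Omega(\xi)=\omega(|\xi|)$, where $\omega=0$ on $[0,2]$, and $\omega''$ rises linearly from $0$ to $1$ on $[2,4]$ and equals $1$ afterwards. The eigenvalues of $\nabla^2\Omega$ are $\omega''$ and $\omega'/|\xi|$. Thus $0\preceq\nabla^2\Omega\preceq I$ everywhere, and $\nabla^2\Omega\succeq I/4$ for $|\xi|\ge4$.

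For $|u|<2$ and $\xi\in\mathbb R^N$, put

$$\psi_0(u,\xi)=\chi(\xi)\Bigl[\langle\nabla W(u),\xi\rangle+\tfrac12\langle\xi,Q(u)\xi\rangle\Bigr].$$

By Steps 2 and 3, there is a fixed power $A\ge K$ of $P$, independent of the random vectors, such that $\|\nabla^2\psi_0\|\le A$ and $Q\succeq I/A$. Put $\psi=\psi_0+4(A+1)\Omega(\xi)$. Considering $|\xi|\le4$ and $|\xi|\ge4$ separately shows that $\nabla_\xi^2\psi\succeq I/A$.

With $M=4A^3$, define

$$g(x,u)=W(u)+f(x,u)+\frac1M\psi\bigl(u,M(x-u)\bigr).\tag{18}$$

The Hessian of $g$ is moderate, say at most $P^{C_1}$ with an absolute $C_1\ge30$.

To bound it from below, take a direction $(\dot x,\dot u)$ and put $d=\dot x-\dot u$. The second derivative of $f$ in this direction is $2K\langle\dot x,J\dot u\rangle=2K\langle d,J\dot u\rangle$. The second derivative of $g$ is therefore at least

$$\Bigl(6-\frac AM\Bigr)|\dot u|^2-4A|\dot u||d|+\frac MA|d|^2\ge3|\dot u|^2+2|d|^2\ge|\dot x|^2+|\dot u|^2 .$$

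Thus $g$ satisfies (c₂) whenever $P^{C_1}\le\kappa$. Clearly $f$ satisfies (c₁).

We now compute the replies. Since $\psi(u,0)=0$ and $\nabla_\xi\psi(u,0)=\nabla W(u)$, the gradient $\nabla_u(f-g)$ vanishes at $u=x$. So the maximizer's reply to $x$ is $x$ itself.

For $\xi=M(x-u)$ with $|\xi|\le2$, we have

$$\nabla_x(f+g)=2KJu+\nabla W(u)+Q(u)\xi=S(u)+Q(u)\xi.\tag{19}$$

Suppose that $|u|\le1$ and $\pi_n(u)=0$. Then $|v(u)|\le2$, and by (17) the gradient (19) vanishes at $x=u-v(u)/M$. This point is a convex combination of $u$ and the $p_t$, so it lies in the unit ball. Hence

$$B(x,u)=\bigl(u-v(u)/M,\ x\bigr)\qquad\text{whenever }\pi_n(u)=0.\tag{20}$$

By (15) and (19), the solution of Prob. (A) is $\hat z=(\hat y,\hat y)$.

*Step 5. Counting queries.* Fix the seed of an algorithm making $k<n/2$ queries. We may assume that it is defined on all histories. We may also assume that its output lies in $Z$, since projection does not increase the error. Regard the output as query number $k+1$.

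Consider an auxiliary run, defined whether or not $\mathcal E$ occurs. In it, the $i$-th query $(x_i,u_i)$ is answered by formula (20), with $\sigma_\nu$ replaced by $0$ for all $\nu>i$. By (10), this answer involves $e'_\nu$ only for $\nu\le i+1$. By induction, $u_i$ is independent of all $e'_\nu$ with $\nu>i$.

Let $\mathcal G$ be the event that, in the auxiliary run,

$$\langle e'_\nu,u_i\rangle\le\theta\qquad\text{for all }i\le k+1\text{ and }\nu>i .$$

By (12), $\mathcal G$ fails with probability at most $n^2\exp(-P^3)$.

On $\mathcal E\cap\mathcal G$, all the replaced values $\sigma_\nu(u_i)$ really are zero. By (20), the auxiliary run is then the true run on the penalty (18). Since $\nu_0>k+1$, the output satisfies $\langle e'_{\nu_0},u_{k+1}\rangle\le\theta$. By (15), its distance from $\hat z$ exceeds $1/3$.

Conditional on $\mathcal E$, the probability of success is therefore at most $2n^2\exp(-P^3)<1/100$. Averaging over the seed gives a single $g$ for which the same bound holds.

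Finally take $C=2C_1$ and $P=\lfloor\kappa^{1/C_1}\rfloor$. Then $P\ge\kappa^{1/C}\ge K$ and $N\le P^{C_1}\le\kappa$. Also $n/2\ge P^{K/35}\ge\kappa^{cK}$ with $c=1/(35C)$. ∎

**COROLLARY 1.** Consider Prob. (A) under (c₁) and (c₂), with $h_1,h_2$ the indicator functions of unit balls. Let $\mathcal N(K,\kappa)$ be the least number of replies that suffices, in every dimension, to come within $1/3$ of the solution with probability at least $1/2$. If $K\ge24$ and $\kappa\ge K^C$, then

$$\kappa^{cK}\le\mathcal N(K,\kappa)\le\kappa^{20K}.$$

**PROOF.** The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $|y^0-B(y^0)|\le2\sqrt2$ and $j=\lceil\log_2(17\kappa)\rceil\le\kappa$, noting that $(6\kappa)^{12}\le\kappa^{19}$. ∎

**COROLLARY 2.** Consider two-person games on closed convex sets, with $C^1$ costs $\varphi_1,\varphi_2$, in which $T=(\nabla_x\varphi_1,\nabla_u\varphi_2)$ is 1-strongly monotone and $\Lambda$-Lipschitz.

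(i) Procedure (F) with $K=\kappa=\Lambda$ converges to the Nash equilibrium, with the estimate of Theorem 1.

(ii) There is an absolute $c'>0$ such that the following holds for all large $\Lambda$. Any randomized algorithm that sees only best replies needs at least $\exp(\Lambda^{c'})$ of them, in the worst case, to come within $1/3$ of the equilibrium with probability $1/2$. This already holds on unit balls of dimension at most $\Lambda$.

**PROOF.** The proof of Theorem 1 uses only (3), (c₂), and a decomposition $T=\nabla g+F$ with $F$ monotone and $K$-Lipschitz. These hold with $g=|z|^2/2$ and $F(z)=T(z)-z$, which proves (i).

For (ii), apply Theorem 2 with $\kappa=\Lambda/2$ and $K=\kappa^{1/C}$, taking $\varphi_1=g+f$ and $\varphi_2=g-f$. ∎

## CONCLUSION

We have examined how far exact minimization and maximization alone can solve a penalized minimax problem.

Under (c₁) and (c₂), Procedure (F) converges linearly at a rate independent of the dimension (Theorem 1). The same is true for every two-person game with a Lipschitz, strongly monotone gradient field (Corollary 2).

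Its cost is $\kappa^{O(K)}$ replies per stage. For $K\ge24$ and $\kappa\ge K^C$, no reply algorithm can improve this exponent by more than a constant factor, even if the payoff is a known bilinear form (Theorem 2 and Corollary 1). With a separable penalty, $O(K^2)$ replies per stage suffice.

The lower bound concerns a fixed penalty and does not apply to methods that see values or gradients of $g$. We have not determined the sharp exponent when $K$ is comparable to $\kappa$.

## REFERENCES

[1] Sasai, H.: A computational algorithm for minimax problems with constraints (revised November 1976).

[2] Hofbauer, J. and Sorin, S.: Best response dynamics for continuous zero-sum games, *Discrete Contin. Dyn. Syst. B*, 6 (2006), pp. 215–224.

[3] Beck, A. and Tetruashvili, L.: On the convergence of block coordinate descent type methods, *SIAM J. Optim.*, 23 (2013), pp. 2037–2060.

[4] Rosen, J. B.: Existence and uniqueness of equilibrium points for concave $n$-person games, *Econometrica*, 33 (1965), pp. 520–534.

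[5] Nesterov, Yu. and Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities, *Discrete Contin. Dyn. Syst.*, 31 (2011), pp. 1383–1396.

[6] Başar, T.: Relaxation techniques and asynchronous algorithms for on-line computation of non-cooperative equilibria, *J. Econom. Dynam. Control*, 11 (1987), pp. 531–549.

[7] Uryas'ev, S. and Rubinstein, R. Y.: On relaxation algorithms in computation of noncooperative equilibria, *IEEE Trans. Automat. Control*, 39 (1994), pp. 1263–1267.

[8] Caruso, F., Ceparano, M. C. and Morgan, J.: Best response algorithms in ratio-bounded games: convergence of affine relaxations to Nash equilibria, CSEF Working Paper 593 (2020).

[9] Fabiani, F. and Bemporad, A.: An active learning method for solving competitive multi-agent decision-making and control problems, arXiv:2212.12561.

[10] Goldberg, P. W. and Marmolejo-Cossío, F. J.: Learning convex partitions and computing game-theoretic equilibria from best response queries, arXiv:1807.06170.

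[11] Daskalakis, C. and Pan, Q.: A counter-example to Karlin's strong conjecture for fictitious play, arXiv:1412.4840.

[12] Abernethy, J., Lazarsfeld, J. and Wibisono, A.: Arbitrarily slow polynomial convergence of fictitious play, arXiv:2610.08768.

[13] Hirsch, M. D., Papadimitriou, C. H. and Vavasis, S. A.: Exponential lower bounds for finding Brouwer fixed points, *J. Complexity*, 5 (1989), pp. 379–416.

[14] Bernasconi, M., Castiglioni, M., Celli, A. and Hollender, A.: Min-max optimization requires exponentially many queries, arXiv:2605.13806.

[15] Lubich, C.: Discretized fractional calculus, *SIAM J. Math. Anal.*, 17 (1986), pp. 704–719.

[16] Zames, G. and Falb, P. L.: Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, 6 (1968), pp. 89–108.

[17] Kwapień, S. and Pełczyński, A.: The main triangle projection in matrix spaces and its applications, *Studia Math.*, 34 (1970), pp. 43–68.

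[18] Dagan, Y., Daskalakis, C., Fishelson, M. and Golowich, N.: From external to swap regret 2.0, *Proc. 56th ACM Symposium on Theory of Computing* (2024).

[19] Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A.: Lower bounds for finding stationary points I, *Math. Program.*, 184 (2020), pp. 71–120.

[20] Fletcher, R. and Powell, M. J. D.: A rapidly convergent descent method for minimization, *Computer J.*, 6 (1963), pp. 163–168.
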